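\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\tW}{\widetilde W}
\allowdisplaybreaks

\title{\Large Asymptotically optimal partition-based distributed estimation for randomly coupled nonlinear processes with imperfect local models}
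\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partition-based estimation, each local estimator holds its own part of the process model and exchanges a few messages per sample. We determine the smallest error that this architecture allows for a class of large nonlinear processes. The process consists of $n$ Lipschitz subsystems of finitely many types with Gaussian noise, coupled at arbitrary strength through a time-invariant matrix with i.i.d.\ Gaussian entries. All measurements are shared. Each estimator knows its incoming and outgoing gains up to independent Gaussian errors of any fixed relative size $\eta>0$. First, we formulate a distributed full-information estimator of message-passing type, whose error is given by a recursion on a single subsystem. Second, we prove that for any fixed number of exchanges and $n\to\infty$, no protocol with $o(n)$-bit messages has a smaller mean-square error per subsystem, whatever its computation and memory. As $\eta\to0$, the estimator approaches this bound with message lengths independent of $n$. Finally, for a partially measured linear network with coupling strength $\beta$, we show that the number of exchanges per sample needed to keep the optimal error bounded grows like $\log\beta$. For one exchange we find the critical coupling exactly.
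\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, partition-based framework, full-information estimation, communication lower bounds, approximate message passing

\section*{Introduction}

A large process is usually modeled unit by unit, and partition-based estimation keeps this division. One estimator is attached to each subsystem. It knows how that subsystem is connected to the others, and it sends messages whose size does not grow with the plant. The accuracy lost by working in this way is a basic quantity for design. It tells us whether an unsatisfactory filter should be replaced by a better one, or whether the architecture has to change.

The starting point of this paper is the work of Li, Law and Yin \cite{li}, who obtained a distributed extended Kalman filter from a distributed full-information problem. Their information pattern is distinctive. Every estimator receives all measurements, predicts with its own row of the model, computes its gain from its own column, and communicates twice per sample. They prove stability under a weak-coupling assumption. No measurement is withheld or delayed in this pattern, so the only obstacle to centralized performance is that the \emph{model} is distributed. We ask what the best estimator with this pattern is, and whether any such estimator can do without a restriction on the coupling.

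Existing results concern particular designs or give sufficient conditions. In Farina and Carli \cite{farina}, a partition-based Kalman filter converges under matrix-inequality or small-gain conditions. Small-gain and weak-coupling hypotheses also underlie recent work on nonlinear detectability \cite{gatke} and localized ensemble filters \cite{cheng}. In Schneider and Marquardt \cite{schneider}, the centralized moving horizon estimate is approached by iterating within a sample. In Shin et al \cite{shin} and Zhou and Matias \cite{zhou}, localized controllers become nearly optimal as their communication radius grows, on graphs of subexponential growth. Limitations are known for a linear class of consensus estimators \cite{khan}, and for control design without exchange of model data \cite{langbort}. These works do not identify the best error over all protocols with a given number of exchanges.

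The closest optimality results come from high-dimensional statistics. Celentano, Montanari and Wu \cite{cmw} and Montanari and Wu \cite{mw} proved that approximate message passing (AMP) \cite{bm,rangan} is optimal among \emph{first-order methods} for certain static problems. Such methods access the data matrix only by multiplying it with a bounded number of vectors common to all rows or columns. A local estimator is not restricted in this way: it may broadcast any function of its row and column. Communication lower bounds do allow arbitrary functions, but those in \cite{braverman,chen} use inputs that are independent across agents given the hidden parameter. Here each gain is seen by both of its endpoints, and an exact constant is required.

We obtain the exact limit for nonlinear subsystems coupled by a fixed Gaussian matrix, with slightly imperfect local models. There are three steps: 1) we formulate a distributed full-information estimator and a single-subsystem model of its error; 2) we split the coupling matrix into a part that this estimator has learned and a low-rank part whose factors are still unpredictable; 3) we show that messages of $o(n)$ bits are almost insensitive to the second part. The result is Theorem~\ref{thm}. The estimator is an adaptation of generalized AMP \cite{rangan} to trajectories. The single-subsystem model combines state evolution with dynamical mean-field theory \cite{scs}, and step 2 uses the conditioning method of \cite{bolthausen,bm}. Centralized inference in random linear networks was studied in \cite{bravi}. The main contribution is step 3 and the resulting lower bound for all protocols.

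\section*{Preliminaries}
\subsection*{Notation}

$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x\T Px$. Relative entropy and conditional mutual information are written $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot\mid\cdot)$. A variable $\phi$ is sub-Gaussian if $\E e^{\lambda\phi^2}<\infty$ for some $\lambda>0$. Spans and orthogonality of random vectors refer to their components in $L^2$. Constants $C$ do not depend on $n$. We use three standard facts.

\begin{itemize}
\item[(F1)] $\E_{\PP}F\le D(\PP\|\QQ)+\log\E_{\QQ}e^F$. In particular, if $D(\PP\|\QQ)=o(n)$, then events of exponentially small $\QQ$-probability have $\PP$-probability tending to zero.
\item[(F2)] (Talagrand \cite{talagrand}) If $\gamma$ is a standard Gaussian measure, the optimal quadratic coupling $(N,N^0)$ of a law $\nu$ and $\gamma$ satisfies $\E\|N-N^0\|^2\le2D(\nu\|\gamma)$.
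\item[(F3)] (See \cite{vershynin}) An average of $n$ i.i.d.\ products of two sub-Gaussian variables deviates from its mean by a fixed amount with exponentially small probability. A $p\times q$ standard Gaussian matrix has norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$.
\end{itemize}

\subsection*{System description}

For $i=1,\dots,n$, subsystem $i$ has type $\theta^i$, state $x^i_k$, outgoing stream $z^i_k$, incoming stream $u^i_k$ and measurement $y^i_k$, all of fixed dimensions:
\begin{equation}\label{plant}
\begin{aligned}
x^i_{k+1}&=f_{\theta^i}(x^i_k,u^i_k)+w^i_k,&\qquad y^i_k&=h_{\theta^i}(x^i_k)+v^i_k,\\
u^i_k&=\textstyle\sum_{j=1}^nW_{ij}z^j_k,& z^i_k&=g_{\theta^i}(x^i_k).
\end{aligned}
\end{equation}

\begin{assumption}\label{a1}
The types are i.i.d.\ in a finite set. For each type, $f_\theta,g_\theta,h_\theta$ are globally Lipschitz, and no nontrivial linear combination of the components of $g_\theta$ is constant. The types and the variables
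\[
W_{ij}\sim\mathcal N(0,1/n),\quad x^i_0\sim\mathcal N(\bar x_0,P_0),\quad w^i_k\sim\mathcal N(0,Q),\quad v^i_k\sim\mathcal N(0,R)
\]
are all independent, and $P_0,Q,R$ are positive definite.
\end{assumption}

The matrix $W$ is drawn once and then stays fixed. The coupling strength is carried by the Lipschitz constants, which are arbitrary.

\begin{assumption}\label{a2}
The local model of estimator $i$ consists of $W^{\rm in}_{ij}$ and $W^{\rm out}_{ji}$, $j=1,\dots,n$. The entries of $W^{\rm in}-W$ and $W^{\rm out}-W$ are i.i.d.\ $\mathcal N(0,\eta^2/n)$ and independent of the process, where $\eta>0$.
\end{assumption}

\subsection*{Problem formulation}

\begin{definition}
A schedule is a sequence of sampling instants $k(1)\le\dots\le k(L)$. At stage $\ell$ of an $s$-bit protocol, estimator $i$ knows its local model, all types, all measurements up to time $k(\ell)$, and all messages of earlier stages. By arbitrary measurable, possibly randomized rules, it computes an estimate $\hat x^i$ of $x^i_{k(\ell)}$ and a message of $s$ bits. The $n$ messages are then broadcast simultaneously.
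\end{definition}

The schedule $k(\ell)=\lceil\ell/r\rceil$ gives $r$ exchanges per sample. The filter of \cite{li}, run on the local models with rounded messages, is a protocol with $r=2$. It broadcasts the updated estimate, and then the prediction and its linearization point. Our problem is to find the least value of $n^{-1}\sum_i\E\|x^i_{k(\ell)}-\hat x^i\|^2$ as $n\to\infty$ with the schedule fixed.

\section*{Distributed full-information estimation}
\subsection*{A single-subsystem model}

Fix $K>k(L)$. Start with a type $\theta$, an initial state $X_0$ and noises $w_k,v_k$, distributed as in Assumption~\ref{a1}. We build two finite-dimensional subspaces $\cR,\cL$ of $L^2$, together with linear isometries $\cG$ on $\cR$ and $\cH$ on $\cL$. Both spaces are initially zero.

To \emph{adjoin} an already constructed scalar variable to $\cR$, subtract its projection on the current space. If the remainder is nonzero, normalize it to $e$, draw a new independent standard Gaussian variable, and call the latter $\cG e$. Variables are adjoined to $\cL$ in the same way, which defines $\cH$. Vectors are treated componentwise.

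For $k=0,\dots,K-1$, adjoin $Z_k=g_\theta(X_k)$ to $\cR$ and set
\[
U_k=\cG Z_k,\qquad X_{k+1}=f_\theta(X_k,U_k)+w_k .
\]
Put $Y_k=h_\theta(X_k)+v_k$, and let $X,U,Z$ be the stacked trajectories. Initialize $a_0=c_0=\hat u_0=b_0=0$, $\Lambda_0=0$ and $\Sigma_0=\E ZZ\T$. For $\ell=1,\dots,L$, let $\cP_\ell$ be generated by $\theta$, by $Y_0,\dots,Y_{k(\ell)}$, and by $(\hat u_j,b_j)_{j<\ell}$. Define
\begin{subequations}\label{se}
\begin{align}
a_\ell&=\E[Z\mid\cP_\ell],& c_\ell&=\Sigma_{\ell-1}^{-1}\E[U-\hat u_{\ell-1}\mid\cP_\ell],\label{se1}\\
\Sigma_\ell&=\E(Z-a_\ell)(Z-a_\ell)\T,&\Lambda_\ell&=\E c_\ell c_\ell\T,\\
\hat u_\ell&=\cG a_\ell,& b_\ell&=\Lambda_\ell Z+\cH c_\ell,
\end{align}
\end{subequations}
where $a_\ell$ is adjoined to $\cR$ and $c_\ell$ to $\cL$. Let $\cP_\ell^+$ be generated by $\cP_\ell$ and $(\hat u_\ell,b_\ell)$. The optimal error will turn out to be
\begin{equation}\label{opt}
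\cE_\ell=\E\big\|X_{k(\ell)}-\E[X_{k(\ell)}\mid\cP_\ell^+]\big\|^2 .
\end{equation}
Here $\cP_\ell$ represents what is public about a subsystem at stage $\ell$, and $\cP_\ell^+$ what its own estimator knows.

\subsection*{Construction of local objective functions}

Given data $(\theta,y,\hat u,b)$, define for a local trajectory $(x,u)$ with $z_t=g_\theta(x_t)$
\begin{align}
\Phi_{k,j}={}&\frac12\Big(\|x_0-\bar x_0\|^2_{P_0^{-1}}+\sum_{t=0}^{K-1}\|x_{t+1}-f_\theta(x_t,u_t)\|^2_{Q^{-1}}+\sum_{t=0}^k\|y_t-h_\theta(x_t)\|^2_{R^{-1}}\Big)\nonumber\\
&+\frac12\|u-\hat u\|^2_{\Sigma_j^{-1}}+\frac12\|z\|^2_{\Lambda_j}-b\T z.\label{cost}
\end{align}
The first line is the usual full-information cost. The second line treats the incoming stream as uncertain, and summarizes downstream evidence as a measurement of the outgoing stream.

\begin{lemma}\label{l1}
All $\Sigma_\ell$ are positive definite, and $(a_\ell)_{\ell\ge1}$ and $(c_\ell)_{\ell\ge1}$ are martingales for $(\cP_\ell)$. The law of $(X,U)$ given $\cP_\ell$ has density proportional to $\exp(-\Phi_{k(\ell),\ell-1})$ with data $(\theta,Y,\hat u_{\ell-1},b_{\ell-1})$. Its law given $\cP^+_\ell$ has density proportional to $\exp(-\Phi_{k(\ell),\ell})$ with data $(\theta,Y,\hat u_\ell,b_\ell)$. If $a\in\cR$ is orthogonal to $a_1,\dots,a_{\ell-1}$, then
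\begin{equation}\label{reg}
\E[\cG a\mid\cP_\ell]=\E[aZ\T]\,c_\ell .
\end{equation}
\end{lemma}

\begin{proof}
The variables $(\theta,X_0,w,v)$, the range of $\cG$ and the range of $\cH$ are independent. Within each range, orthogonal variables are independent. Whenever $X$ has a positive density given $\theta$, no nontrivial combination of the components of $Z$ is constant, by Assumption~\ref{a1}. In particular $\Sigma_0\succ0$.

Suppose $\Sigma_0,\dots,\Sigma_{\ell-1}\succ0$. For $a$ as in the statement, write
\[
a=\E[aZ\T]\Sigma_{\ell-1}^{-1}(Z-a_{\ell-1})+a'.
\]
Then $a'$ is orthogonal to $Z,a_1,\dots,a_{\ell-1}$, so $\cG a'$ is independent of $\cP_\ell$. This proves \eqref{reg}. Applying \eqref{reg} at a stage $j<\ell$ to $Z-a_{\ell-1}$ gives $\E[c_\ell\mid\cP_j]=c_j$. The sequence $a_\ell$ is a martingale by definition.

Since $Z-a_{\ell-1}$ is orthogonal to $a_1,\dots,a_{\ell-1}$, the law of $U$ given $(\hat u_j)_{j<\ell}$ is $\mathcal N(\hat u_{\ell-1},\Sigma_{\ell-1})$. The increment $b_j-b_{j-1}$ equals $(\Lambda_j-\Lambda_{j-1})Z$ plus independent $\mathcal N(0,\Lambda_j-\Lambda_{j-1})$ noise. The joint likelihood of these increments for $j<\ell$ is therefore proportional to $\exp(b_{\ell-1}\T Z-\frac12\|Z\|^2_{\Lambda_{\ell-1}})$. Bayes' formula gives the density for $\cP_\ell$. It is positive, so $\Sigma_\ell\succ0$. The same computation with $j\le\ell$ gives the density for $\cP^+_\ell$.
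\end{proof}

\begin{lemma}\label{l2}
Let $\cG^*:L^2\to\cR$ and $\cH^*:L^2\to\cL$ be the adjoints. Then
\begin{equation}\label{ons}
(\cG+\cH^*)Z=U,\qquad(\cG+\cH^*)a_\ell=\hat u_\ell+\Sigma_\ell c_{\ell-1},\qquad(\cH+\cG^*)c_\ell=b_\ell-\Lambda_\ell a_{\ell-1}.
\end{equation}
\end{lemma}

\begin{proof}
$Z$ is independent of the range of $\cH$, so $\cH^*Z=0$. For $j<\ell$, the variable $b_j$ is $\cP_\ell$-measurable, and hence
\[
\E\,a_\ell(\cH c_j)\T=\E Zb_j\T-\E[a_\ell Z\T]\Lambda_j=\Sigma_\ell\Lambda_j=\Sigma_\ell\,\E c_{\ell-1}c_j\T .
\]
For $j\ge\ell$, both ends of this equality keep their values at $j=\ell-1$, because $\cH(c_j-c_{\ell-1})$ is independent of $\cP_\ell$. Thus $\cH^*a_\ell=\Sigma_\ell c_{\ell-1}$.

Finally, $\E[c_\ell\,\cG a]=\Lambda_\ell\E[(Z-a_{\ell-1})a]$ for all $a\in\cR$. For $a$ orthogonal to $a_1,\dots,a_{\ell-1}$ this follows from \eqref{reg}. For $a$ in their span both sides vanish, since $\cG a$ is $\cP_\ell$-measurable and orthogonal to $U-\hat u_{\ell-1}$. Thus $\cG^*c_\ell=\Lambda_\ell(Z-a_{\ell-1})$.
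\end{proof}

\subsection*{Distributed full-information estimation formulation}

The matrices $\Sigma_\ell,\Lambda_\ell$ depend neither on $n$ nor on $W$, and are computed offline.

\begin{algo}\label{alg}
Set $a^j_0=c^j_0=\hat u^j_0=b^j_0=0$. At stage $\ell$, estimator $i$ performs the following steps.
\begin{enumerate}
\item For every $j$, evaluate $a^j_\ell$ and $c^j_\ell$ from \eqref{se1}, using the density $\propto\exp(-\Phi_{k(\ell),\ell-1})$ with the public data $(\theta^j,y^j,\hat u^j_{\ell-1},b^j_{\ell-1})$.
\item Use the local model to compute
\[
\hat u^i_\ell=\sum_jW^{\rm in}_{ij}a^j_\ell-\Sigma_\ell c^i_{\ell-1},\qquad b^i_\ell=\sum_jW^{\rm out}_{ji}c^j_\ell+\Lambda_\ell a^i_{\ell-1}.
\]
\item Output the mean of $x_{k(\ell)}$ under the density $\propto\exp(-\Phi_{k(\ell),\ell})$ with data $(\theta^i,y^i,\hat u^i_\ell,b^i_\ell)$. Broadcast $(\hat u^i_\ell,b^i_\ell)$.
\end{enumerate}
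\end{algo}

The last terms in step 2 are the Onsager corrections of AMP. They remove the echo of the estimator's own earlier contribution. For linear subsystems, the means in steps 1 and 3 are the minimizers of the quadratic cost \eqref{cost}.

\section*{Relation between the process and the single-subsystem model}

Let $\omega$ collect the random variables of the single-subsystem model. Given $\bm\omega=(\omega^1,\dots,\omega^n)$ and a scalar variable $\phi$, write $[\phi]=(\phi(\omega^i))_{i\le n}\in\mathbb R^n$. Let $\cV$ be the span of $\cR$, $\cL$, $\cG\cR$, $\cH\cL$, $X$, and the conditional means in \eqref{opt}. This space is finite-dimensional. Its elements are sub-Gaussian, since Lipschitz maps and conditional expectations preserve that property.

Let $\Omega$ consist of $W$, the types, initial states, disturbances and measurements of \eqref{plant} up to time $K$, and auxiliary independent Gaussian variables. Its law is $\PP$.

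\begin{proposition}\label{p1}
There are functions $\bm\omega$ and $\tW$ of $\Omega$, and a second law $\QQ$ for $\Omega$, with the following properties.
\begin{enumerate}
\item[(i)] $\omega^i$ has the type, initial state, disturbances and measurements of subsystem $i$. Under $\QQ$, the $\omega^i$ are independent copies of $\omega$, and $\tW$ has the law of $W$ and is independent of $\bm\omega$.
\item[(ii)] With $e$ and $e'$ running over any orthonormal bases of $\cR$ and $\cL$,
\begin{equation}\label{rep}
W=\tW+\frac1n\sum_e\big([\cG e]-\tW[e]\big)[e]\T+\frac1n\sum_{e'}[e']\big([\cH e']-\tW\T[e']\big)\T+\Xi ,
\end{equation}
where $\QQ(\|\Xi\|_F>\delta)$ is exponentially small for every $\delta>0$.
\item[(iii)] $D(\PP\|\QQ)=o(n)$. For $a\in\cR$, $c\in\cL$ and $k\le K$, the vectors
\[
W[a]-[(\cG+\cH^*)a],\qquad W\T[c]-[(\cH+\cG^*)c],\qquad\big(x^i_k-X_k(\omega^i)\big)_{i\le n}
\]
have norm $o(\sqrt n)$ in $\PP$-probability.
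\end{enumerate}
\end{proposition}

\begin{proof}
Carry out the single-subsystem construction for all $i$ at once, drawing its Gaussian variables from $W$ as follows. Maintain two orthogonal projections $\Pi_R,\Pi_L$ on $\mathbb R^n$, initially zero. When a unit variable $e$ is adjoined to $\cR$, let $\hat e$ be the normalization of $(I-\Pi_R)[e]$. If that vector is zero, take any unit vector in $\ker\Pi_R$. With an auxiliary standard Gaussian vector $\xi$, set
\[
[\cG e]=\sqrt n\,(I-\Pi_L)W\hat e+\Pi_L\xi ,
\]
and add $\hat e\hat e\T$ to $\Pi_R$. For $\cL$, use $W\T$ and exchange the projections. Take $Y_k(\omega^i)=y^i_k$. The trajectories $X(\omega^i)$ are constructed before any measurement is used. We can therefore define $\QQ$ by changing only the measurement equation, to $y^i_k=h_{\theta^i}(X_k(\omega^i))+v^i_k$.

Under $\QQ$, given the variables constructed so far, $(I-\Pi_L)W(I-\Pi_R)$ is distributed as the same compression of an independent copy of $W$. This follows by induction, because each step reveals an orthogonal component of this Gaussian matrix and leaves the rest independent. Hence each $[\cG e]$ or $[\cH e']$ is standard Gaussian and independent of the past. At the end, take an auxiliary copy $W'$ of $W$ and put
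\[
\tW=W'+(I-\Pi_L)(W-W')(I-\Pi_R).
\]
This proves (i).

The step for $e$ removes $n^{-1/2}(I-\Pi_L)[\cG e]\hat e\T$ from the compression of $W$, and the steps for $\cL$ are symmetric. So $W$ is the sum of these terms and of $(I-\Pi_L)\tW(I-\Pi_R)$. By (F3) and the bounded rank of the projections, each of
\[
\|\hat e-[e]/\sqrt n\|,\qquad\|\Pi_L\xi\|/\sqrt n,\qquad\|\Pi_L\tW\Pi_R\|_F
\]
exceeds a fixed $\delta$ with exponentially small probability, as do the analogous quantities for $\cL$. The same holds for the events $\|\tW\|>3$, $\|[\cG e]\|>2\sqrt n$ and $\|[\cH e']\|>2\sqrt n$. Substitution gives \eqref{rep}, whose sums do not depend on the choice of orthonormal bases.

Multiply \eqref{rep} by $[a]$, and its transpose by $[c]$. By (F3), and because $n^{-1}[e']\T\tW[e]$ is conditionally Gaussian with variance of order $1/n$, the first two vectors in (iii) exceed $\delta\sqrt n$ with exponentially small $\QQ$-probability. In particular $W[Z_k]=[U_k]+o(\sqrt n)$, by \eqref{ons}. The Lipschitz bounds and induction on $k$ now give
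\[
n^{-1}\sum_i\|x^i_k-X_k(\omega^i)\|^2\to0\quad\text{in probability.}
\]
This quantity has the same law under $\PP$ and $\QQ$. Its second moment is bounded, since $\|W\|$ has bounded moments, so it also converges in mean. Therefore
\[
D(\PP\|\QQ)=\frac12\sum_{i,k}\E\|h_{\theta^i}(x^i_k)-h_{\theta^i}(X_k(\omega^i))\|^2_{R^{-1}}=o(n).
\]
Fact (F1) transfers the remaining assertions to $\PP$.
\end{proof}

Let $O_\ell$ and $O^+_\ell$ collect, over all $i$, the variables that generate $\cP_\ell$ and $\cP^+_\ell$. Call a vector \emph{hidden at stage $\ell$} if it has the form $[\phi]$, $\tW[\phi]$ or $\tW\T[\phi]$, where $\phi\in\cV$ and $\E[\phi\mid\cP_\ell]=0$.

\begin{proposition}\label{p2}
For each $\ell$ there is a matrix $W^{(\ell)}$, determined by $(O^+_\ell,\tW)$, such that
\begin{equation}\label{split}
W=W^{(\ell)}+\frac1n\sum_t\varphi_t\psi_t\T+\Xi .
\end{equation}
The number of terms does not depend on $n$, and all $\varphi_t,\psi_t$ are hidden at stage $\ell$.
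\end{proposition}

\begin{proof}
Write $\E_\ell=\E[\,\cdot\mid\cP_\ell]$. Let $\mathcal A$ and $\mathcal C$ be the spans of $a_1,\dots,a_\ell$ and of $c_1,\dots,c_\ell$. By Lemma~\ref{l1}, $\E_\ell$ projects $\cR$ onto $\mathcal A$ and $\cL$ onto $\mathcal C$. Choose orthonormal bases $\{e\}$ of $\mathcal A$, $\{\zeta\}$ of $\cR\ominus\mathcal A$, $\{e'\}$ of $\mathcal C$, and $\{\chi\}$ of $\cL\ominus\mathcal C$. Then $\E_\ell\zeta=\E_\ell\chi=0$. Also $\E_\ell\cH\chi=0$, since $\cH\chi$ is independent of $\cP_\ell$.

In \eqref{rep}, the terms indexed by $\chi$ are therefore products of hidden vectors. So are the terms indexed by $\zeta$, once $\cG\zeta$ is replaced by $\cG\zeta-\E_\ell\cG\zeta$. By \eqref{reg}, $\E_\ell\cG\zeta\in\mathcal C$, so this replacement leaves over
\[
\frac1n\sum_\zeta[\E_\ell\cG\zeta][\zeta]\T=\frac1n\sum_{e'}[e'][\cG^*e'-\E_\ell\cG^*e']\T .
\]
Thus \eqref{split} holds with
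\[
W^{(\ell)}=\tW+\frac1n\sum_e\big([\cG e]-\tW[e]\big)[e]\T+\frac1n\sum_{e'}[e']\big([(\cH+\cG^*)e'-\E_\ell\cG^*e']-\tW\T[e']\big)\T .
\]
Here $\cG e$ is a combination of $\hat u_1,\dots,\hat u_\ell$, and $(\cH+\cG^*)e'$ is $\cP^+_\ell$-measurable by \eqref{ons}.
\end{proof}

\section*{Optimality analysis}

We show that the messages of any protocol can be simulated from $(O^+_\ell,\tW)$, up to relative entropy $o(n)$. Until Theorem~\ref{thm}, we replace $\PP$ by its conditional law on the event
\begin{equation}\label{good}
\|\tW\|\le3,\qquad\|\Xi\|_F\le1,\qquad\|[\phi]\|^2\le4n\,\E\phi^2\ \text{ for all }\phi\in\cV .
\end{equation}
This event has probability $p_n\to1$, by Proposition~\ref{p1}, (F1) and (F3). Conditioning changes $D(\PP\|\QQ)$ to at most $(D(\PP\|\QQ)+\log2)/p_n$, which is still $o(n)$. Hence $\|\Xi\|_F\to0$ and the laws of large numbers in (F3) still hold in probability. In addition, $\|W-\tW\|_F\le C$, and the hidden vectors in \eqref{split} have norm at most $C\sqrt n$.

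The first lemma says that $o(n)$ nats of information cannot place a centered vector in a subspace of dimension $o(n)$.

\begin{lemma}\label{l3}
Let $(\cP,O)$ be $(\cP_\ell,O_\ell)$ or $(\cP^+_\ell,O^+_\ell)$, and let $\phi\in\cV$ satisfy $\E[\phi\mid\cP]=0$. Let $F$ be a matrix determined by $\tW$ with $\|F\|\le3$. Suppose that $I(\bm\omega;V\mid O,\tW)=o(n)$, and that $\Pi$ is an orthogonal projection determined by $(O,\tW,V)$ with $\E\operatorname{rank}\Pi=o(n)$. Then $\E\|\Pi F[\phi]\|^2=o(n)$.
\end{lemma}

\begin{proof}
Given $\delta>0$, clip $\phi$ and subtract the conditional mean. This gives $\phi=\phi_1+\phi_2$, where $\phi_1$ is bounded, $\E[\phi_1\mid\cP]=0$ and $\E\phi_2^2\le\delta$. The quantity $\|[\phi_2]\|^2/n$ is bounded and converges in probability to $\E\phi_2^2$. So $\E\|\Pi F[\phi_2]\|^2\le9\delta n+o(n)$.

Under $\QQ$, given $(O,\tW)$, the entries of $[\phi_1]$ are independent, centered and bounded. For a fixed projection $\Pi$, Hoeffding's lemma bounds the conditional mean of $\exp(t\T\Pi F[\phi_1])$ by $\exp(C\|\Pi t\|^2)$. Integrating over $t\sim\mathcal N(0,2\lambda I)$ with $\lambda=1/(8C)$ bounds the conditional mean of $\exp(\lambda\|\Pi F[\phi_1]\|^2)$ by $2^{(\operatorname{rank}\Pi)/2}$.

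Apply (F1) to the $\PP$-law of $\bm\omega$ given $(O,\tW,V)$ and its $\QQ$-law given $(O,\tW)$. By the chain rule,
\[
\lambda\,\E\|\Pi F[\phi_1]\|^2\le\E\operatorname{rank}\Pi+I(\bm\omega;V\mid O,\tW)+D(\PP\|\QQ)=o(n).
\]
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

Fix deterministic $s$-bit protocols with $s=o(n)$, and let $m_\ell$ be the list of all messages through stage $\ell$. For a matrix $A$, let $S_i(A)\in\mathbb R^{2n}$ be its $i$th row and $i$th column, multiplied by $\sqrt{2n}/\eta$. By Assumption~\ref{a2}, the rescaled local model of estimator $i$ can be written
\[
T_i+N_i,\qquad T_i=S_i(W)+N_i',
\]
where the $N_i,N_i'$ have the standard Gaussian law $\gamma$ on $\mathbb R^{2n}$ and are independent of each other and of $\Omega$.

Given the types, the measurements and a value of $m_\ell$, let $A_{i\ell}$ be the set of rescaled local models with which estimator $i$ would send its listed messages. That value of $m_\ell$ occurs exactly when $T_i+N_i\in A_{i\ell}$ for every $i$. Its probability given $(\Omega,N')$ is therefore $\prod_i\gamma(A_{i\ell}-T_i)$. Running the protocol with $W^{(\ell)}$ in place of $W$, and with the same measurements, shifts $T_i$ by $d_{i\ell}=S_i(W^{(\ell)}-W)$. Define
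\[
J_{i\ell}=\log\frac{\gamma(A_{i\ell}-T_i)}{\gamma(A_{i\ell}-T_i-d_{i\ell})},\qquad J_{i0}=0 .
\]

\begin{proposition}\label{p3}
For every $\ell\le L$, we have $\sum_i\E(J_{i\ell})_+=o(n)$ and $I(\bm\omega;m_\ell\mid O^+_\ell,\tW)=o(n)$.
\end{proposition}

\begin{proof}
The run with $W^{(\ell)}$ gives a law for $(N',m_\ell)$ that depends only on $(O^+_\ell,\tW)$. The mean relative entropy of the true conditional law given $\Omega$ with respect to it is $\sum_i\E J_{i\ell}$. This bounds the mutual information, so it suffices to prove the first claim. We use induction on $\ell$ and drop the index $\ell$ from $A_i$, $d_i$ and $J_i$.

\emph{Step 1: reduction to quadratic forms.} Given $(\Omega,N',m_\ell)$, the law $\nu_i$ of $N_i$ is $\gamma$ conditioned on $A_i-T_i$. Put
\[
\kappa_i=D(\nu_i\|\gamma)=-\log\gamma(A_i-T_i),\qquad\kappa=\max_i\kappa_i,\qquad q=s+\lceil\log n\rceil=o(n).
\]
With everything except $N_i$ fixed, the possible sets $A_i-T_i$ partition $\mathbb R^{2n}$ into at most $2^{s\ell}$ cells. Hence $\PP(\kappa_i>s\ell+t)\le e^{-t}$, and a union bound gives $\E\kappa^2\le Cq^2$.

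Let $(N,N^0)$ be the optimal coupling of $\nu_i$ and $\gamma$. Write $\E'$ for expectation under this coupling, and put $\rho=N-N^0$ and $M_i=\E'\rho\rho\T$. The matrix $M_i$ is determined by $(T_i,A_i)$. By (F2) and the triangle inequality,
\begin{equation}\label{Mi}
\operatorname{tr}M_i\le2\kappa,\qquad M_i\preceq2I+2\,\E[N_iN_i\T\mid\Omega,N',m_\ell].
\end{equation}
For $\bar M=n^{-1}\sum_iM_i$, Jensen's inequality and (F3) then give $\E\|\bar M\|^2\le C$.

Let $\Delta_i=(d_i\T M_id_i)^{1/2}$ and $\mathsf w=\exp(d_i\T N^0-\|d_i\|^2/2)$. Then $\E'\mathsf w=1$ and $\E'\mathsf w^2=e^{\|d_i\|^2}$. The Gaussian shift formula reads
\[
e^{-J_i}=\E'e^{d_i\T N-\|d_i\|^2/2}=\E'\big[\mathsf w\,e^{d_i\T\rho}\big].
\]
Jensen's inequality applied to the middle expression gives $J_i\le\|d_i\|^2/2+\Delta_i$. Applied to the last expression with weight $\mathsf w$, it gives $J_i\le-\E'[\mathsf w\,d_i\T\rho]\le e^{\|d_i\|^2/2}\Delta_i$. So for every $B>0$,
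\begin{equation}\label{Jb}
(J_i)_+\le e^{B/2}\Delta_i+\tfrac12\|d_i\|^2\,\mathbf 1\{\|d_i\|^2>B\}.
\end{equation}

By \eqref{split},
\begin{equation}\label{di}
d_i=-\frac{\sqrt2}{\eta\sqrt n}\sum_t\big(\varphi_{t,i}\,\psi_t,\ \psi_{t,i}\,\varphi_t\big)-S_i(\Xi),\qquad\frac1n\sum_i\E\|S_i(\Xi)\|^2\to0 .
\end{equation}
Thus $\|d_i\|\le C\sum_t(|\varphi_{t,i}|+|\psi_{t,i}|)+\|S_i(\Xi)\|$. Under $\QQ$, the entries of a hidden vector are either i.i.d.\ sub-Gaussian, or conditionally i.i.d.\ Gaussian given $\bm\omega$ with variance $\|[\phi]\|^2/n$. By (F3), (F1) and \eqref{good}, the mean of the last term of \eqref{Jb}, averaged over $i$, has a limit superior that tends to zero as $B\to\infty$.

It remains to prove $n^{-1}\sum_i\E\Delta_i\to0$. Since $S_i(\Xi)$ is a function of $\Omega$ and is independent of $N_i$, \eqref{Mi} gives $\E\,S_i(\Xi)\T M_iS_i(\Xi)\le4\E\|S_i(\Xi)\|^2$. By \eqref{di} and the Cauchy--Schwarz inequality, it is therefore enough to show
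\begin{equation}\label{goal}
\E\,\psi\T\bar M\psi=o(n)
\end{equation}
whenever $\psi\in\mathbb R^{2n}$ is one of the hidden vectors, padded with $n$ zeros on either side.

\emph{Step 2: a small group of estimators knows little.} Draw $i_1,\dots,i_q$ uniformly from $\{1,\dots,n\}$, independently of each other and of everything else. Let $G$ be the set of indices drawn, and put
\[
V=\big(i_1,\dots,i_q,\ (T_i,N_i)_{i\in G},\ (N'_i)_{i\notin G},\ m_{\ell-1}\big).
\]
We compare the law of $V$ given $\Omega$ with a simulation. In the simulation, $T_i\sim\mathcal N(S_i(\tW),I)$ for $i\in G$, and these estimators use $T_i+N_i$. The other estimators use $W^{(\ell-1)}$ in place of $W$ during the first $\ell-1$ stages. The simulation depends only on $(O_\ell,\tW)$, because $O_\ell$ contains $O^+_{\ell-1}$.

Given the other entries of $V$, the estimators in $G$ contribute the same indicator factors to the true and simulated probabilities of $m_{\ell-1}$. The chain rule and the induction hypothesis therefore give
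\begin{equation}\label{group}
I(\bm\omega;V\mid O_\ell,\tW)\le\frac12\E\sum_{i\in G}\|S_i(W-\tW)\|^2+\sum_i\E(J_{i,\ell-1})_+\le Cq+o(n)=o(n).
\end{equation}
Here we used $\sum_i\|S_i(W-\tW)\|^2=4n\|W-\tW\|_F^2/\eta^2\le Cn$.

\emph{Step 3: the group represents the whole network.} For $i\in G$, the pair $(O_\ell,V)$ determines the stage-$\ell$ message of estimator $i$. It thus determines $A_i$ and $M_i$, and hence $\hat M=q^{-1}\sum_{p=1}^qM_{i_p}$. Fix $\tau>0$, and let $\Pi$ be the spectral projection of $\hat M$ for eigenvalues above $\tau$. By \eqref{Mi}, $\E\operatorname{rank}\Pi\le2\E\kappa/\tau=o(n)$. Lemma~\ref{l3} and \eqref{group} give $\E\|\Pi\psi\|^2=o(n)$.

Averaging over the sampled indices and using $M_i^2\preceq2\kappa M_i$, we obtain
\[
\E\|\hat M\psi\|^2\le\E\Big[\|\bar M\psi\|^2+\frac{2\kappa}q\,\psi\T\bar M\psi\Big]\le Cn .
\]
Consequently,
\[
\E\,\psi\T\bar M\psi=\E\,\psi\T\hat M\psi\le\tau\,\E\|\psi\|^2+\big(\E\|\Pi\psi\|^2\big)^{1/2}\big(\E\|\hat M\psi\|^2\big)^{1/2}\le C\tau n+o(n).
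\]
As $\tau$ is arbitrary, \eqref{goal} follows.
\end{proof}

\begin{theorem}\label{thm}
Consider the process \eqref{plant} under Assumptions~\ref{a1} and \ref{a2}. Fix a schedule and a stage $\ell$, put $k=k(\ell)$, and let $\cE_\ell$ be given by \eqref{opt}.
\begin{enumerate}
\item[(a)] For every fixed $\eta>0$, every sequence of protocols with $s=o(n)$, and every $\delta>0$,
\[
\PP\Big(\frac1n\sum_i\|x^i_k-\hat x^i\|^2\ge\cE_\ell-\delta\Big)\to1 .
\]
In particular, $\liminf_n n^{-1}\sum_i\E\|x^i_k-\hat x^i\|^2\ge\cE_\ell$.
\item[(b)] For every $\delta>0$ there are $\eta_0>0$ and $s_0$, independent of $n$, with the following property. For $\eta\le\eta_0$, Algorithm~\ref{alg}, with suitable bounded Lipschitz approximations of its conditional means and with messages rounded to $s_0$ bits, satisfies
\[
\limsup_n\frac1n\sum_i\E\|x^i_k-\hat x^i\|^2\le\cE_\ell+\delta .
\]
\end{enumerate}
\end{theorem}

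\begin{proof}
(a) By fixing the best value of the random seed for each $n$, we may assume that the protocols are deterministic. We may also condition on \eqref{good}. Let $X^\star=\E[X_k\mid\cP^+_\ell]$, and apply $[\,\cdot\,]$ componentwise.

Fix $\epsilon>0$. Clip the coordinates of $\hat x^i$ to a large fixed interval and round them to a fine fixed grid, obtaining $\tilde x^i$. Clipping is nonexpansive and changes $X_k$ little in $L^2$. So the interval and grid can be chosen such that
\[
\|[X_k]-\tilde x\|\le\|[X_k]-\hat x\|+\epsilon\sqrt n
\]
with probability tending to one. Append $\tilde x^i$ to the stage-$\ell$ message, which adds $O(1)$ bits.

By Proposition~\ref{p3}, Lemma~\ref{l3} applies with $(\cP^+_\ell,O^+_\ell)$, $V=m_\ell$ and $F=I$. Take $\phi$ to be a component of $X_k-X^\star$, and $\Pi$ the projection on the corresponding component of $\tilde x-[X^\star]$. That vector has norm $O(\sqrt n)$, so the inner product of $[X_k-X^\star]$ and $\tilde x-[X^\star]$ is $o(n)$ in probability. Hence, in probability,
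\[
\|[X_k]-\tilde x\|^2\ge\|[X_k-X^\star]\|^2-o(n)=n\cE_\ell-o(n).
\]
By Proposition~\ref{p1}(iii), $[X_k]$ may be replaced by $x_k$. Since $\epsilon$ is arbitrary, (a) follows.

(b) Compare each vector computed by the algorithm with the corresponding vector $[\phi]$, measuring errors in the norm $\|\cdot\|/\sqrt n$. The algorithm consists of finitely many operations of three kinds.
\begin{itemize}
\item A conditional mean is evaluated. By Lemma~\ref{l1}, it is a square-integrable function of the indicated data. It can be approximated in $L^2$ by a bounded Lipschitz function. By (F3) and (F1), the empirical error of the approximation at the points $\omega^i$ converges to its $L^2$ error.
\item Step 2 is executed. With exact inputs and with $W$ in place of $W^{\rm in}$ and $W^{\rm out}$, its error tends to zero, by \eqref{ons} and Proposition~\ref{p1}(iii). With probability tending to one, $\|W\|\le3$ and both model errors have operator norm at most $3\eta$.
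\item A message is clipped and rounded. This adds an arbitrarily small error if $s_0$ is large.
\end{itemize}
In each case the output error is at most a constant times the sum of the input errors, plus a tolerance that we can choose, plus a term tending to zero in probability. Choose the tolerances in reverse order of execution, and then choose $\eta_0$. This makes the distance between $\hat x$ and $[X^\star]$ as small as desired, with probability tending to one. The estimates are bounded and $\|x_k\|^2/n$ is uniformly integrable, so the bound in mean follows.
\end{proof}

\begin{corollary}\label{cor}
Suppose that each estimator knows only its incoming gains $W^{\rm in}_{ij}$. Then Theorem~\ref{thm} holds with $c_\ell$, $\Lambda_\ell$ and $b_\ell$ set to zero in \eqref{se} and in Algorithm~\ref{alg}.
\end{corollary}

\begin{proof}
Now $\cL=\{0\}$. The densities in Lemma~\ref{l1} and the first two identities in \eqref{ons} hold as before, and so does Proposition~\ref{p1}. In \eqref{split}, use the terms $([\cG\zeta]-\tW[\zeta])[\zeta]\T$, whose right factors are hidden. The vector $S_i$ now contains only a row. The left factors thus enter \eqref{di} only as scalar coefficients, for which no centering was used. The rest of the proof is unchanged.
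\end{proof}

\begin{rmk}
The lower bound holds for arbitrarily small $\eta$ and does not depend on it. Its proof does use $\eta>0$, and the case of exactly shared gains is left open. The restrictions to $s=o(n)$ and to a fixed horizon exclude protocols that publish the whole model. With order $n$ bits in total, each estimator can broadcast its row to any fixed relative accuracy, and the model is then no longer distributed.
\end{rmk}

\section*{Applications}

We evaluate the optimal error for a scalar linear network in which a fraction $\alpha\in(0,1)$ of the subsystems carry a sensor:
\begin{equation}\label{ex}
x_{k+1}=\beta Wx_k+w_k,\qquad y^i_k=\theta^ix^i_k+v^i_k,\qquad\theta^i\sim\mathrm{Bernoulli}(\alpha),\qquad\beta>0.
\end{equation}
There are $r$ exchanges per sample, so the optimal error at the end of sample $k$ is $\cE_{rk}$. If this sequence is unbounded, Theorem~\ref{thm}(a) shows that no protocol with $s=o(n)$ has an error bound uniform in $n$ and $k$. If it is bounded, Theorem~\ref{thm}(b) attains the bound up to $\delta$ at any fixed time, with $\eta_0$ and $s_0$ depending on that time.

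By induction, the density in Lemma~\ref{l1} factorizes over the pairs $(u_{t-1},x_t)$, and $\Sigma_\ell,\Lambda_\ell$ are diagonal. Denote their entries by $\sigma_{t,\ell}$ and $\lambda_{t,\ell}$. Scalar Gaussian conditioning gives a recursion of the type known from multilayer AMP \cite{manoel}:
\begin{equation}\label{rec}
\sigma_{t,\ell}=\E_\theta\frac{\pi}{1+\pi\iota},\qquad\lambda_{t-1,\ell}=\beta^2\,\E_\theta\frac{\iota}{1+\pi\iota},
\end{equation}
where
\[
\pi=\beta^2\sigma_{t-1,\ell-1}+Q\quad(\pi=P_0\text{ if }t=0),\qquad\iota=\lambda_{t,\ell-1}+\frac\theta R\,\mathbf 1\{t\le k(\ell)\}.
\]
The first expression in \eqref{rec} increases with $\pi$ and decreases with $\iota$, and the second does the opposite. By induction, $\lambda_{t,\ell}=0$ for $t\ge k(\ell)$, so the horizon $K$ plays no role. With $\pi_k=\beta^2\sigma_{k-1,rk}+Q$, we have $(1-\alpha)\pi_k\le\cE_{rk}\le\pi_k$.

\subsection*{Case study I: one exchange, or no knowledge of outgoing gains}

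\begin{proposition}
Consider \eqref{ex} with $r=1$, or with any $r$ in the setting of Corollary~\ref{cor}. Then $\sup_k\cE_{rk}<\infty$ if and only if $\beta^2(1-\alpha)<1$.
\end{proposition}

\begin{proof}
In both cases, every $\lambda$ that enters the computation of $\sigma_{k-1,rk}$ is zero. Thus
\[
\pi_{k+1}=\beta^2(1-\alpha)\pi_k+\beta^2\alpha\frac{R\pi_k}{R+\pi_k}+Q,\qquad\pi_0=P_0 .
\]
The sum of the last two terms lies between $Q$ and $Q+\beta^2\alpha R$, which gives the claim.
\end{proof}

\subsection*{Case study II: the number of exchanges required by strong coupling}

\begin{proposition}\label{p5}
Consider \eqref{ex} under Assumption~\ref{a2}.
\begin{enumerate}
\item[(i)] For every $r\ge1$ and $\xi>0$ there is $c>0$ such that $\cE_{rk}\ge c\varrho^k$ for all $k$, where
\[
\varrho=\frac{\beta^2(1-\alpha)}{1+\xi}\Big(\frac{(1-\alpha)\xi}{\alpha+\xi}\Big)^{(r-1)/2}.
\]
\item[(ii)] There is $C_\alpha$, depending only on $\alpha$, such that $\sup_k\cE_{rk}<\infty$ whenever $\beta\ge1$ and $r\ge C_\alpha(1+\log\beta)$.
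\end{enumerate}
\end{proposition}

\begin{proof}
(i) Replacing $\iota$ by $\infty$ when $\theta=1$, and writing $\lambda=\lambda_{t,\ell-1}$, gives
\begin{equation}\label{hom}
\sigma_{t,\ell}\ge\frac{(1-\alpha)\pi}{1+\pi\lambda},\qquad\lambda_{t-1,\ell}\le\frac{\beta^2}\pi\,\frac{\alpha+\pi\lambda}{1+\pi\lambda}.
\end{equation}
The right-hand sides have the same monotonicity as \eqref{rec}. Define $\mu\in(0,1)$ and $\vartheta>0$ by $\mu^2=(1-\alpha)\xi/(\alpha+\xi)$ and $\vartheta\mu=(1-\alpha)/(1+\xi)$. The arrays
\[
\sigma^*_{t,\ell}=c_0(\beta^2\vartheta)^t\mu^\ell,\qquad\lambda^*_{t,\ell}=\xi\vartheta/\sigma^*_{t,\ell}
\]
satisfy \eqref{hom} with equality when $\pi=\beta^2\sigma^*_{t-1,\ell-1}$, because then $\pi\lambda^*_{t,\ell-1}=\xi$.

Take $c_0=P_0\min(1,\vartheta)$. Then $\sigma_{0,0}\ge\sigma^*_{0,0}$, and $P_0\ge\beta^2\sigma^*_{-1,\ell}$ for all $\ell\ge0$. With $k(0)=0$ we have $k(\ell)\le k(\ell-1)+1$. Induction on $\ell$ therefore gives $\sigma_{t,\ell}\ge\sigma^*_{t,\ell}$ for $t\le k(\ell)$, and $\lambda_{t,\ell}\le\lambda^*_{t,\ell}$ for all $t$. Since $\beta^2\vartheta\mu^r=\varrho$, (i) follows.

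(ii) Choose an integer $H\ge1$ with $\alpha'=1/(H+1)<\alpha$. For $0\le j\le H$, put
\[
\bar\sigma_j=j!\,(\alpha'\beta^2)^j,\qquad\bar\lambda_j=\alpha'(H-j)/\bar\sigma_j .
\]
Say that stage $\ell$, with $k=k(\ell)\ge H$, has level $M$ if $\sigma_{k-H+j,\ell}\le M\bar\sigma_j$ and $\lambda_{k-H+j,\ell}\ge\bar\lambda_j/M$ for all $j$. The last stage of sample $H$ has some finite level, since $\lambda_{t,\ell}>0$ for $t<k(\ell)$.

Suppose that a stage has level $M$ and that the next stage belongs to the same sample. Insert the level bounds in \eqref{rec}, using $\pi=\infty$ for $j=0$. Note that $\xi_j:=\beta^2\bar\sigma_{j-1}\bar\lambda_j=(H-j)/j$ for $j\ge1$. As $M\to\infty$, the resulting bounds on $\sigma_{k-H+j}/M$ and $M\lambda_{k-H+j-1}$ tend to
\[
\frac{1-\alpha}{1-\alpha'}\,\bar\sigma_j\quad(0\le j\le H),\qquad\frac{\alpha+\xi_j}{\alpha'+\xi_j}\,\bar\lambda_{j-1}\quad(1\le j\le H).
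\]
Hence there are $\varkappa<1$, depending only on $\alpha$, and $M_0<\infty$ such that level $M\ge M_0$ becomes level $\varkappa M$.

If instead the next stage begins a new sample, the window moves by one step. For large $M$, the bounds $\sigma\le\pi$ and $\lambda\ge\beta^2\alpha/(\pi+R)$ show that at the new position $j$,
\[
\sigma\le2\beta^2M\bar\sigma_j\quad(j\le H),\qquad\lambda\ge\frac\alpha{2M\bar\sigma_{j+1}}\ge\frac{\alpha\bar\lambda_j}{2\beta^2M}\quad(j<H).
\]
After enlarging $M_0$, one full sample therefore takes level $M\ge M_0$ to level $\max\{M_0,\,2\beta^2\varkappa^{r-1}M/\alpha\}$. The levels, and hence $\pi_k$, stay bounded as soon as $2\beta^2\varkappa^{r-1}\le\alpha$.
\end{proof}

Taking $\xi=1$ in (i) and comparing with (ii) shows that the least sufficient number of exchanges is $\Theta(\log\beta)$ as $\beta\to\infty$. For a concrete instance, let $\alpha=1/2$, $\beta=5/2$ and $r=2$. The choice $\xi=2/5$ gives $\varrho>1.05$. No estimator with two exchanges per sample, $o(n)$-bit messages and local models as in Assumption~\ref{a2} then has an error bound uniform in $n$ and $k$.

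\begin{rmk}
The case studies bear on two features of the design in \cite{li}. For a fixed number of exchanges, some restriction on the coupling is unavoidable if the error bound is to be independent of the plant size. Knowledge of the column of the model is also essential: without it, additional exchanges do not move the threshold $\beta^2(1-\alpha)<1$ in \eqref{ex}.
\end{rmk}

\section*{Conclusions}

For Lipschitz subsystems with Gaussian noise, fixed Gaussian coupling and imperfect local models, we determined the smallest error attainable with a fixed number of $o(n)$-bit exchanges, in the limit of many subsystems and small model errors. It is the error of a single-subsystem smoothing problem, and a distributed full-information estimator with message-passing corrections approaches it. The lower bound allows arbitrary local computation and memory. In a partially measured linear network, it gives the exact critical coupling for one exchange and shows that stronger coupling requires logarithmically many exchanges. Exactly shared gains and non-Gaussian coupling matrices are not covered.

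\renewcommand\refname{Literature Cited}
\end{document}
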